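\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}

\newcommand{\doo}{\textrm{do}}
\newcommand{\cond}{\,\vert\,}
\newcommand{\An}{\textrm{An}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{frontmatter}
\title{Surrogate Outcomes and the Sign of a Causal Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A causal chain is often studied one link at a time: each experiment manipulates one variable and records the next as a surrogate outcome. When the links are confounded with each other, the end-to-end effect is in general not identifiable, and it can be negative although every link is positive. We ask when the experiments still identify its sign. For binary variables, or linear links with random coefficients, each experiment yields an index of effect heterogeneity. We show that in a semi-Markovian model the sign is identified whenever these indices satisfy Shearer's condition for the graph of confounding between links. Monotonicity is not required and the chain may have any length. The condition is best possible when this graph is a tree. The proof extends Shearer's form of the Lov\'asz local lemma from events to arbitrary square-integrable functions of pairwise shared variables. If each binary link is confounded with at most $d$ others, the tolerable deviation of its effect from one is of order $1/d$. The order drops to $1/d^2$ when unobserved variables may have any number of children.
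\end{abstract}

\begin{keyword}
Causality \sep Experiment \sep Identifiability \sep Lov\'asz local lemma \sep Mediator \sep Surrogate paradox.
\end{keyword}
\end{frontmatter}

\section{Introduction} \label{sect:intro}

A causal effect that cannot be computed from observational data \citep{pearl2009,shpitser2006} may become computable when experiments are added. Complete algorithms exist for experiments that record every variable \citep{bareinboim2012,lee2019,kivva2022}. Tikka and Karvanen \citep{tikka2019} introduced \emph{surrogate outcome identifiability} for experiments whose outcome is not the outcome of interest but, for instance, a mediator. Later work has admitted more general inputs \citep{leebareinboim2020,leeshpitser2020,tikka2021}, for which do-calculus is now known to be incomplete \citep{kivva2026}. These results concern the whole interventional distribution. They do not say what can be concluded when it is not identifiable.

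Suppose that each link of a chain from $X$ to $Y$ has had its own surrogate outcome experiment, and that every experiment has found a positive effect. Does $X$ have a positive effect on $Y$? For binary variables without confounding it does, because average effects multiply \citep{dawid2019}. With confounding, the conclusion can fail for two links. This is the \emph{surrogate paradox} \citep{chen2007}, also discussed as the product fallacy \citep{glynn2012}. It can be excluded by monotonicity assumptions that involve the unobserved variables \citep{chen2007,vanderweele2010} or, for a single surrogate, by sharp bounds \citep{yin2016}. To our knowledge, it has not been asked whether the \emph{pattern} of confounding can exclude the paradox in a long chain.

As an introductory example, consider Fig.~\ref{fig:chain} with binary variables. Suppose that the $i$th experiment gives $V_i=1$ with probability $0.95$ under $\doo(V_{i-1}=1)$ and with probability $0.05$ under $\doo(V_{i-1}=0)$. A union bound shows that the average effect of $X$ on $Y$ is at least $1-n/10$, which leaves the sign open for $n\ge 10$. Without the graph nothing better follows from the experiments: for $n=20$, a common confounder that reverses exactly one link in each individual produces the effect $-1$. With the graph, the effect is still not identifiable. However, we show in Section~\ref{sect:sign} that it is at least $0.9\cdot 0.64^{\,n-1}$, and thus positive for every $n$.

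\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.6,>={Latex},semithick,
  v/.style={circle,draw,fill=black,inner sep=1pt,minimum size=4pt}]
\node[v,label=below:{$X=V_0$}] (a) at (0,0) {};
\node[v,label=below:{$V_1$}] (b) at (1,0) {};
\node[v,label=below:{$V_2$}] (c) at (2,0) {};
\node (d) at (3,0) {$\cdots$};
\node[v,label=below:{$V_{n-1}$}] (f) at (4,0) {};
\node[v,label=below:{$V_n=Y$}] (g) at (5,0) {};
\foreach \s/\t in {a/b,b/c,c/d,d/f,f/g}{
  \draw[->] (\s) -- (\t);
  \draw[<->,dashed] (\s) to[bend left=50] (\t);}
\end{tikzpicture}
\caption{A chain where $P(y\cond\doo(x))$ is not identifiable from $P(v)$ and the distributions $P(v_i\cond\doo(v_{i-1}))$.}
\label{fig:chain}
\end{figure}

The explanation is a connection to the Lov\'asz local lemma \citep{erdos1975}. The end-to-end effect is the expectation of a product of individual link effects. If these take only the values $0$ and $1$, it is the probability that no link fails, and Shearer's theorem \citep{shearer1985,scott2005} tells when this must be positive. The paradox arises precisely when individual effects can be negative, and a direct use of Shearer's theorem then gives wrong answers (Appendix B). Expectations of more general products have been studied as tensor network contractions. For networks of maximum degree $d$, Regts \citep{regts2018} showed that they do not vanish when every factor is uniformly within $0.35/(d+1)$ of one. Barvinok \citep{barvinok2024} showed the same when the logarithms of the factors have a sufficiently small Lipschitz constant of order $1/\sqrt d$. Neither condition admits a factor that takes the values $1$, $0$ and $-1$, however rare the last two are.

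In this paper we prove that Shearer's condition remains sufficient for arbitrary real or complex factors, once the probability of failure is replaced by the mean squared distance from one. The only structural requirement is that each random variable is shared by at most two factors, which is the defining property of the semi-Markovian models of \citep{tikka2019}. From this we derive a criterion for the sign of a causal effect and bounds on its size. We show that the criterion is best possible for trees, even when $P(v)$ is known, and we determine how much is lost without the semi-Markovian property.

\section{Notation and definitions} \label{sect:defi}

We follow the notation of \citep{tikka2019}. A causal model has observed variables $V$, mutually independent unobserved variables $U$ and an acyclic graph $G$. It is \emph{semi-Markovian} if every unobserved variable has at most two children, and two such children are joined by a bidirected edge. Models are semi-Markovian unless stated otherwise, and a structural function may be constant in some of its arguments. The set $\An(W)_G$ consists of $W$ and its observed ancestors, and $G[\overline Z]$ is $G$ without the edges incoming to $Z$. We write $[n]=\{1,\ldots,n\}$ and $\|f\|^2=\E|f|^2$.

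A \emph{surrogate outcome query} $(X,Y,G,\mathcal S)$ lists intervention--outcome pairs $(Z,W)$. Its information set $\mathcal I$ contains $P(v)$ and, for each pair and each $Z'\subseteq Z$, the distribution of $W$ under $\doo(z')$ given the remaining ancestors of $W$ in $G[\overline{Z'}]$. A distribution is \emph{surrogate outcome identifiable} if any two models that agree on $\mathcal I$ agree on it.

\begin{definition}[Surrogate chain] \label{def:chain}
A sequence of distinct vertices $X=V_0,V_1,\ldots,V_n=Y$ is a \emph{surrogate chain} in $G$ if $V_{i-1}\in\An(V_i)_G$ for all $i\in[n]$ and the sets
\[
\{X\}\quad\text{and}\quad B_i=\An(V_i)_{G[\overline{V_{i-1}}]}\setminus\{V_{i-1}\},\quad i\in[n],
\]
are pairwise disjoint. Its \emph{link distributions} are $P(v_i\cond\doo(v_{i-1}))$. Its \emph{link graph} $H$ is the simple undirected graph on $[n]$ in which $i$ and $j$ are adjacent when a bidirected edge joins $B_i$ to $B_j$.
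\end{definition}

The basic example is built from any graph $H$ on $[n]$. Let $G_H$ consist of the path $V_0\to\cdots\to V_n$, the edge $V_0\leftrightarrow V_1$, and an edge $V_i\leftrightarrow V_j$ for every edge of $H$. With $G_H$ we always use $\mathcal S=\{(V_{i-1},V_i):i\in[n]\}$, so that $\mathcal I$ amounts to $P(v)$ and the link distributions. Fig.~\ref{fig:chain} shows $G_H$ when $H$ is a path. In general the sets $B_i$ may have any internal structure.

Every observed parent of a vertex of $B_i$ lies in $B_i\cup\{V_{i-1}\}$. Substitution therefore gives $V_i=\phi_i(V_{i-1},U)$, where $\phi_i$ involves only unobserved variables with a child in $B_i$. This equation also holds under $\doo(x)$ and under $\doo(v_{i-1})$. We consider two types of chains, and in both
\begin{equation} \label{eq:affine}
\phi_i(s,U)=\alpha_i+\Delta_i s,
\end{equation}
where $\alpha_i$ and the \emph{individual link effect} $\Delta_i$ are functions of $U$. In a \emph{binary chain}, $V_0,\ldots,V_n$ take values in $\{0,1\}$, and \eqref{eq:affine} is no restriction. In a \emph{linear chain} they are real-valued, and we assume \eqref{eq:affine} with square-integrable coefficients. The average link effect $\tau_i=\E\Delta_i$ is determined by the link distribution, and we assume that $\tau_i\ne0$. Composing the equations gives
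\begin{equation} \label{eq:product}
\E[Y\cond\doo(x)]-\E[Y\cond\doo(x')]=\tau\,(x-x'),\qquad \tau=\E\prod_{i=1}^n\Delta_i .
\end{equation}
We say that the \emph{sign is identified} at a model if $\tau$ has the same sign in all models of the same type that agree with it on $\mathcal I$.

\begin{definition}[Heterogeneity index] \label{def:index}
For a binary chain, let
\[
a_i=P(V_i=1\cond\doo(V_{i-1}=1)),\qquad b_i=P(V_i=1\cond\doo(V_{i-1}=0)),
\]
and $m_i=\min(a_i+b_i,\,2-a_i-b_i)$. For a linear chain, let $m_i$ be the coefficient of $s^2$ in $\E[V_i^2\cond\doo(V_{i-1}=s)]$. The \emph{heterogeneity index} of the $i$th link is $\rho_i=1-\tau_i^2/m_i$.
\end{definition}

In the linear case $m_i=\E\Delta_i^2$. In the binary case $\E\Delta_i^2$ is the probability that $\phi_i(0,U)\neq\phi_i(1,U)$, which is at most $m_i\le 1$. Thus $\rho_i$ is a function of the link distribution, and
\begin{equation} \label{eq:rho}
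0\le 1-\tau_i^2/\E\Delta_i^2\le\rho_i<1 .
\end{equation}

\begin{definition}[Local family]
Let $H$ be a graph on $[n]$. Square-integrable complex random variables $f_1,\ldots,f_n$ are \emph{$H$-local} if there are independent random elements $U_i$ and $U_e$, one for each vertex and each edge of $H$, such that $f_i$ is a function of $U_i$ and of the $U_e$ with $i\in e$.
\end{definition}

The individual link effects are local for the link graph. Indeed, let $U_{\{i,j\}}$ collect the unobserved variables with children in both $B_i$ and $B_j$, and let $U_i$ collect the others with a child in $B_i$. Local families satisfy Finner's inequality $\E\prod_i|f_i|\le\prod_i\|f_i\|$ \citep{finner1992}, which follows by applying the Cauchy--Schwarz inequality to one variable at a time. Hence the expectations in \eqref{eq:product} and below exist.

\begin{definition}[Shearer region]
For $p\in[0,\infty)^n$ and $S\subseteq[n]$, let
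\[
q_S(p)=\sum_{J}\ \prod_{j\in J}(-p_j),
\]
where $J$ ranges over the subsets of $S$ that are independent in $H$, including the empty set. The \emph{Shearer region} $\R(H)$ is the set of $p$ such that $q_S(p)>0$ for all $S\subseteq[n]$.
\end{definition}

Let $N[v]$ consist of $v$ and its neighbors. Splitting the sum according to whether $v\in J$ gives
\begin{equation} \label{eq:recursion}
q_S=q_{S\setminus v}-p_v\,q_{S\setminus N[v]},\qquad v\in S.
\end{equation}
For $d\ge2$, let $\rho^*_d=(d-1)^{d-1}/d^d$. Then $\rho^*_2=1/4$, $\rho^*_d>1/(\eu d)$, and $\eu d\rho_d^*\to1$ as $d\to\infty$. We use the following known result.

\begin{lemma}[\citep{shearer1985,scott2005}] \label{lem:degree}
If $H$ has maximum degree at most $d$ and $0\le p_i\le\rho^*_d$ for all $i$, then $p\in\R(H)$. For every $r>\rho^*_d$ there is a finite tree $H$ of maximum degree at most $d$ such that $(r,\ldots,r)\notin\R(H)$.
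\end{lemma}

\section{Identifying the sign of a causal effect using the local lemma} \label{sect:sign}

Our criterion rests on the following theorem.

\begin{theorem}[Mean square local lemma] \label{thm:local}
Let $f_1,\ldots,f_n$ be $H$-local and let $p_i=\|1-f_i\|^2$. If $p\in\R(H)$, then $\E\prod_if_i\ne0$. If in addition the $f_i$ are real, then $\E\prod_if_i>0$.
\end{theorem}

When $1-f_i$ is the indicator of an event, $p_i$ is its probability, and we recover Shearer's conclusion that the events can all be avoided. The theorem imposes no bound on the values of the $f_i$. For a surrogate chain with $\rho\in\R(H)$, define
\[
\kappa_k=\left(1-\frac{q_{[k]}(\rho)}{(1-\rho_k)\,q_{[k-1]}(\rho)}\right)^{1/2},\qquad k\in[n].
\]

\begin{theorem} \label{thm:sign}
Let $(X,Y,G,\mathcal S)$ be a surrogate outcome query. Suppose that $G$ has a binary or linear surrogate chain whose link distributions are surrogate outcome identifiable. If $\rho\in\R(H)$, then $0\le\kappa_k<1$ for all $k$ and
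\begin{equation} \label{eq:bounds}
0<\prod_{k=1}^n(1-\kappa_k)\le\frac{\tau}{\tau_1\cdots\tau_n}\le\prod_{k=1}^n(1+\kappa_k).
\end{equation}
In particular, the sign is identified and equals the sign of $\tau_1\cdots\tau_n$.
\end{theorem}

The link distributions may be measured directly, as in $G_H$, or derived by an algorithm such as TRSO \citep{tikka2019}. If $H$ has no edges, then every $\kappa_k$ is zero and \eqref{eq:bounds} is the product formula. Lemma~\ref{lem:degree} turns the criterion into a condition on each experiment separately.

\begin{corollary} \label{cor:degree}
Suppose that $H$ has maximum degree at most $d\ge2$. The condition $\rho\in\R(H)$ holds if $\rho_i\le\rho_d^*$ for all $i$. For a binary chain it holds if $|\tau_i|\ge1-1/(2\eu d)$ for all $i$.
\end{corollary}
\begin{proof}
The first claim is Lemma~\ref{lem:degree}. The second follows from $\rho_i\le1-\tau_i^2\le2(1-|\tau_i|)\le1/(\eu d)$.
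\end{proof}

We return to the example of Section~\ref{sect:intro}, where $\tau_i=0.9$, $m_i=1$ and $\rho_i=0.19<1/4$. By \eqref{eq:recursion}, the ratios $t_k=q_{[k]}/q_{[k-1]}$ satisfy $t_1=0.81$ and $t_k=1-0.19/t_{k-1}$, so $t_k\ge0.744$ by induction. Hence $\kappa_1=0$ and $\kappa_k\le0.286$, and \eqref{eq:bounds} gives $\tau\ge0.9\cdot0.64^{\,n-1}$. For a linear chain in the same graph, $\rho_i\le1/4$ means that the standard deviation of $\Delta_i$ is at most $|\tau_i|/\sqrt3$. This alone determines the sign, whatever the length of the chain and the distribution of the effects.

For linear mechanisms, the graph need not contain a surrogate chain.

\begin{corollary} \label{cor:paths}
Suppose that every observed variable is an affine function of its observed parents, with square-integrable coefficients that are functions of its unobserved parents. For a directed path $\Gamma$ from $X$ to $Y$, let $H_\Gamma$ be the graph of bidirected edges on the vertices of $\Gamma$ other than $X$. Give each of these vertices the index $1-(\E\Delta)^2/\E\Delta^2$, where $\Delta$ is the coefficient of the edge of $\Gamma$ that enters it. Assume that there is at least one such path, that the products of the mean coefficients along the paths are nonzero with a common sign, and that the indices of each path lie in $\R(H_\Gamma)$. Then the average effect of $X$ on $Y$ has that sign.
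\end{corollary}

The means and indices in this corollary are determined by the pairs $(Z,W)$ in which $W$ is a single variable and $Z$ is its set of parents. Next we show that for trees the Shearer region is exactly the set of index vectors that force the conclusion.

\begin{theorem} \label{thm:sharp}
Let $H$ be a tree on $n\ge2$ vertices and let $r\in[0,1)^n\setminus\R(H)$.
\begin{enumerate}
\item[(i)] There are a binary and a linear model for $G_H$ with $\tau_i=1-r_i$ and $\rho_i=r_i$ for all $i$, and with $\tau=0$.
\item[(ii)] For every $\eta>0$ there are two binary models for $G_H$ that agree on $\mathcal I$ and have strictly positive $P(v)$, such that $\tau_i>0$, $|\tau_i-(1-r_i)|<\eta$ and $|\rho_i-r_i|<\eta$ for all $i$, while $\tau>0$ in one model and $\tau<0$ in the other.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:degree}, the constants $\rho^*_d$ and $1/\sqrt3$ above cannot be increased. The link effects constructed for (i) are indicators, so Theorem~\ref{thm:local} is also best possible on every tree. For binary chains, the largest bound on $1-\tau_i$ that guarantees a positive effect at degree $d$ lies between $1/(2\eu d)$ and $\rho^*_d$.

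Finally, call a model \emph{general} if an unobserved variable may have any number of children, provided that every two of them are joined by a bidirected edge. The distinction is immaterial for identification from $P(v)$. For the sign it changes the order of the threshold.

\begin{theorem} \label{thm:general}
Consider binary chains in general models, and let $d\ge2$.
\begin{enumerate}
\item[(i)] If $H$ has maximum degree at most $d$ and $\tau_i\ge1-1/(2\eu d^2)$ for all $i$, then $\tau>0$.
\item[(ii)] For every even $d$ there are a $d$-regular graph $H$ and two general models for $G_H$ that agree on $\mathcal I$ and have strictly positive $P(v)$, such that $\tau_i\ge1-20/(d+4)^2$ for all $i$, while $\tau>0$ in one model and $\tau<0$ in the other.
\end{enumerate}
\end{theorem}

For $d\ge110$, the link distributions in (ii) satisfy the condition of Corollary~\ref{cor:degree}. The same diagram and the same experimental results then force a positive effect in semi-Markovian models and allow a negative effect in general models. The proofs are given in the next section.

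\section{Correctness and sharpness of the criterion} \label{sect:proofs}

We begin with two standard properties of the Shearer region \citep{scott2005}, which we prove for completeness.

\begin{lemma} \label{lem:region}
Let $p\in\R(H)$ and $p'\in[0,\infty)^n$. Then $p'\in\R(H)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $p'_i\le p_i$ for all $i$;
\item[(ii)] $q_{[n]}(p')>0$, and $p'$ differs from $p$ only at one vertex or at two adjacent vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:recursion}, lowering one coordinate of a point of $\R(H)$ does not lower any $q_S$. Lower the coordinates one at a time.

(ii) No independent set contains two adjacent vertices. Hence $q_{[n]}$ is affine, and so positive, on the segment from $p$ to $p'$. Suppose that the segment leaves $\R(H)$. At the first point outside, all $q_S$ are nonnegative and some $q_{S_0}$ is zero. By \eqref{eq:recursion}, adding a vertex to $S$ does not increase $q_S$ at this point. Thus $q_{[n]}\le q_{S_0}=0$, a contradiction.
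\end{proof}

The main step removes a shared variable while keeping the expected product equal to zero. For events this can be done by fixing the variable at a suitable value, and arguments of that kind appear in \citep{he2017,brandt2019}. For signed functions it can fail, because the zero may arise from cancellation between different values. We first replace the variable by a two-valued one for which no such cancellation occurs.

\begin{lemma}[Removal of a confounder] \label{lem:remove}
Let $f_1,\ldots,f_n$ be $H$-local with $\E\prod_if_i=0$. Let $e=\{v,w\}$ be an edge and let $\lambda_v,\lambda_w>0$. There are square-integrable functions $f'_v$ and $f'_w$, of the arguments of $f_v$ and $f_w$ other than $U_e$ respectively, such that $\E[f'_vf'_w\prod_{i\ne v,w}f_i]=0$ and
\begin{equation} \label{eq:cost}
\lambda_v\|1-f'_v\|^2+\lambda_w\|1-f'_w\|^2\le\lambda_v\|1-f_v\|^2+\lambda_w\|1-f_w\|^2 .
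\end{equation}
\end{lemma}
\begin{proof}
For square-integrable functions $g$ and $h$ of these two sets of arguments, let
\[
\beta(g,h)=\E\Big[gh\prod_{i\ne v,w}f_i\Big].
\]
This form is bilinear, and it is bounded by Finner's inequality. Let $\bar g$ and $\bar h$ be the averages of $f_v$ and $f_w$ over $U_e$. When $U_e=u$, write $f_v=\bar g+g_u$ and $f_w=\bar h+h_u$. Integrals below are over $u$ with respect to the distribution of $U_e$. Put
\[
\beta_0=\beta(\bar g,\bar h),\qquad c(u)=\lambda_v\|g_u\|^2+\lambda_w\|h_u\|^2,\qquad C=\int c(u).
\]
Since $g_u$ and $h_u$ integrate to zero and no other factor depends on $U_e$, the hypothesis reads $\beta_0+\int\beta(g_u,h_u)=0$. The right-hand side of \eqref{eq:cost} equals
\begin{equation} \label{eq:budget}
\lambda_v\|1-\bar g\|^2+\lambda_w\|1-\bar h\|^2+C .
\end{equation}
If $\beta_0=0$, we take $f'_v=\bar g$ and $f'_w=\bar h$.

Suppose that $\beta_0\neq0$. The function $\gamma(u)=-\beta(g_u,h_u)/\beta_0$ has integral one. There is a value $u$ with $\gamma(u)\ne0$ and $c(u)\le C|\gamma(u)|$, since otherwise
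\[
C\ge\int_{\gamma\ne0}c(u)>C\int|\gamma(u)|\ge C .
\]
Fix such a $u$ and a complex square root $\zeta$ of $\gamma(u)$. For a complex number $z$ of modulus one, let $g=zg_u/\zeta$ and $h=z^{-1}h_u/\zeta$. Then
\[
\beta(g,h)=-\beta_0,\qquad \lambda_v\|g\|^2+\lambda_w\|h\|^2\le C .
\]
The number $\ell=(\beta(g,\bar h)+\beta(\bar g,h))/\beta_0$ is a continuous odd function of $z$. Its imaginary part therefore vanishes somewhere on the unit circle, and we choose $z$ so that $\ell$ is real. Now
\[
\beta(\bar g+tg,\bar h+th)=\beta_0(1+\ell t-t^2)
\]
has two real roots $t_-<0<t_+$. Let $T$ be the random variable with values $t_-$ and $t_+$ and mean zero. Since $T^2=1+\ell T$, its second moment is one. Consequently the mean over $T$ of
\[
\lambda_v\|1-\bar g-Tg\|^2+\lambda_w\|1-\bar h-Th\|^2
\]
is $\lambda_v(\|1-\bar g\|^2+\|g\|^2)+\lambda_w(\|1-\bar h\|^2+\|h\|^2)$, which is at most \eqref{eq:budget}. For at least one of the two roots $t$, the functions $f'_v=\bar g+tg$ and $f'_w=\bar h+th$ thus have both required properties.
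\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Suppose that $p\in\R(H)$ and $\E\prod_if_i=0$. Replace each $f_i$ by its average over $U_i$. This preserves the expected product and does not increase $p_i$, so $p$ remains in $\R(H)$ by Lemma~\ref{lem:region}(i).

We now process the edges one at a time, keeping the graph $H$ fixed. For an edge $e=\{v,w\}$,
\[
q_{[n]}=q_{[n]\setminus\{v,w\}}-\lambda_vp_v-\lambda_wp_w,
\]
where $\lambda_v=q_{[n]\setminus N[v]}$ and $\lambda_w=q_{[n]\setminus N[w]}$ are positive and do not involve $p_v$ or $p_w$. Apply Lemma~\ref{lem:remove} with these weights. The expected product is still zero, and $q_{[n]}$ has not decreased. By Lemma~\ref{lem:region}(ii) the new vector $p$ lies in $\R(H)$. No function depends on $U_e$ any longer, and no variable removed earlier has been reintroduced.

At the end the $f_i$ are constants with product zero. But $1-|1-f_i|^2=q_{\{i\}}>0$, so none of them is zero. This contradiction proves the first claim.

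If the $f_i$ are real, apply the first claim to the functions $1+t(f_i-1)$ for $t\in[0,1]$, as Lemma~\ref{lem:region}(i) allows. Their expected product is a real polynomial in $t$ that equals one at $t=0$ and has no zero in $[0,1]$. It is therefore positive at $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
If a real function $f$ has mean one and variance $s$, then
\begin{equation} \label{eq:scale}
\|1-f/(1+s)\|^2=s/(1+s).
\end{equation}
Let $f_i=\Delta_i/\tau_i$ and denote its variance by $s_i$. By \eqref{eq:rho}, $s_i/(1+s_i)\le\rho_i$. Let $F_k=\E\prod_{i\le k}f_i$, so that $F_0=1$ and $F_n=\tau/(\tau_1\cdots\tau_n)$.

Fix $k$ and let $H_k$ be the subgraph of $H$ induced by $[k]$. The functions $f_1,\ldots,f_k$ are $H_k$-local. Put $R=q_{[k]\setminus N[k]}(\rho)/q_{[k-1]}(\rho)$. By \eqref{eq:recursion}, $R\ge1$ and $q_{[k]}/q_{[k-1]}=1-\rho_kR>0$. Hence
\[
\kappa_k^2=\frac{\rho_k(R-1)}{1-\rho_k}\in[0,1).
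\]
By Lemma~\ref{lem:region}(ii), $(\rho_1,\ldots,\rho_{k-1},r)\in\R(H_k)$ whenever $0\le r<1/R$.

Let $t$ be real with $|t|\kappa_k<1$. The function $1+t(f_k-1)$ has mean one and variance $s=t^2s_k\le t^2\rho_k/(1-\rho_k)$. Thus $s(R-1)<1$, which is equivalent to $s/(1+s)<1/R$. Rescale this function and $f_1,\ldots,f_{k-1}$ as in \eqref{eq:scale}. Lemma~\ref{lem:region}(i) and Theorem~\ref{thm:local} then give
\[
F_{k-1}+t(F_k-F_{k-1})>0\quad\text{whenever }|t|\kappa_k<1 .
\]
It follows that $F_{k-1}>0$ and $|F_k-F_{k-1}|\le\kappa_kF_{k-1}$. Multiplying over $k$ proves \eqref{eq:bounds}. Models that agree on $\mathcal I$ have the same link distributions, and so the same $\tau_i$ and $\rho_i$. The sign is therefore identified.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:paths}]
For fixed values of the unobserved variables, the slope of $Y$ in $x$ under $\doo(x)$ is the sum over the paths $\Gamma$ of the products of their coefficients. The coefficients along $\Gamma$ are $H_\Gamma$-local. The proof of \eqref{eq:bounds} used only locality and \eqref{eq:rho}, so each expected product has the sign of the product of the means.
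\end{proof}

For the negative results we need pairs of models that agree on all of $\mathcal I$. The next lemma provides them by a parity construction of the kind used for hedges \citep{shpitser2006}.

\begin{lemma} \label{lem:twins}
Let $H$ be connected with $n\ge2$ and let $0<\varepsilon<1/2$. Let $D_1,\ldots,D_n\in\{-1,0,1\}$ be functions of independent variables, such that two of them share a variable only if they are adjacent in $H$. There are general binary models $M^+$ and $M^-$ for $G_H$ that agree on $\mathcal I$, have strictly positive $P(v)$, and satisfy
\begin{gather*}
a_i=\varepsilon+(1-2\varepsilon)P(D_i=1),\qquad b_i=\varepsilon+(1-2\varepsilon)P(D_i=-1),\\
\tau^\pm=(1-2\varepsilon)^n\,\E\prod_iD_i\pm\varepsilon^n/2 .
\end{gather*}
If the $D_i$ are $H$-local, the models are semi-Markovian.
\end{lemma}
\begin{proof}
Attach an independent uniform sign to each edge of a spanning tree of $H$, and let $\chi_i$ be the product of the signs at $i$. Then $\prod_{i=1}^n\chi_i=1$. For a nonempty proper subset $S$ of $[n]$ we have $\E\prod_{i\in S}\chi_i=0$, because some edge of the tree has exactly one end in $S$.

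Let $U_0$ be an independent uniform bit, attached to $V_0\leftrightarrow V_1$, and set $V_0=U_0$. In $M^\pm$ let $\omega_1(s)=\pm\ind\{s\ne U_0\}$, and let $\omega_i(s)=1$ for $i\ge2$. For $s\in\{0,1\}$ define
\[
K_i(s)=\varepsilon+(1-2\varepsilon)\ind\{D_i=2s-1\}+\varepsilon\,(s-\tfrac12)\,\chi_i\,\omega_i(s).
\]
These numbers lie in $[\varepsilon/2,1-\varepsilon/2]$. Using independent noise at $V_i$, let $V_i=1$ with probability $K_i(V_{i-1})$. Then $P(v)$ is strictly positive.

Without intervention $\omega_1(V_0)=0$, so the two models have the same $P(v)$. Since $\E\chi_i=0$, both have the stated $a_i$ and $b_i$, and they agree on $\mathcal I$. Finally,
\[
K_1(1)-K_1(0)=(1-2\varepsilon)D_1\pm\tfrac{\varepsilon}{2}\chi_1,
\]
and $K_i(1)-K_i(0)=(1-2\varepsilon)D_i+\varepsilon\chi_i$ for $i\ge2$. The effect $\tau^\pm$ is the expected product of these differences. When the product is expanded, only the terms with none or all of the $\chi_i$ contribute.
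\end{proof}

In particular, $P(y\cond\doo(x))$ is not surrogate outcome identifiable in $G_H$ for any connected $H$ with $n\ge2$, as claimed for Fig.~\ref{fig:chain}. Part (i) of the next proof is the known extremal construction for events on trees; see \citep{shearer1985,he2017}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Evaluate all $q_S$ at $r$, and choose a minimal set $S$ with $q_S\le0$. It induces a connected subgraph, because $q$ is multiplicative over components. Root this subtree at a vertex $o$. For $v\in S$, let $S_v$ consist of $v$ and its descendants in the subtree, and let $\pi_v=1-q_{S_v}/q_{S_v\setminus v}$. By \eqref{eq:recursion} and multiplicativity,
\[
\pi_v\prod_{c}(1-\pi_c)=r_v,
\]
where $c$ ranges over the children of $v$. The choice of $S$ gives $0\le\pi_v<1$ for $v\ne o$, and $\pi_o\ge1$.

For $v\in S\setminus o$, attach an independent bit $\xi_v$ with mean $\pi_v$ to the edge between $v$ and its parent. Let $\xi_o=1$. Let $A_v$ be the event that $\xi_v=1$ and $\xi_c=0$ for every child $c$ of $v$, and let $A_v$ be empty for $v\notin S$. Then $P(A_v)\le r_v$ for all $v$. Descending from the root through vertices with $\xi=1$ for as long as possible, we reach a vertex $v$ for which $A_v$ occurs.

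Enlarge each $A_v$ by independent noise at $v$ until its probability is $r_v$, and let $D_v=1-\ind_{A_v}$. The $D_v$ are $H$-local and their product is identically zero. The equations $V_i=D_iV_{i-1}$ define a binary or a linear chain with $\tau=0$ and $\tau_i=m_i=1-r_i$. Hence $\rho_i=r_i$.

(ii) Apply Lemma~\ref{lem:twins} to these $D_i$. Then $\tau^\pm=\pm\varepsilon^n/2$ and $\tau_i=(1-2\varepsilon)(1-r_i)$. As $\varepsilon\to0$ we have $(a_i,b_i)\to(1-r_i,0)$, and therefore $\rho_i\to r_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Part (i) is proved in Appendix A. For (ii), let $L=d/2+2$ and index the links, in any order, by the pairs $\{j,k\}\subseteq[L]$. Let two links be adjacent in $H$ when their pairs intersect. Then $H$ is connected and $d$-regular.

Let $\nu=1/(L+1)$ and take independent variables $U_1,\ldots,U_L$, where $U_j$ is $0$ with probability $1-\nu$ and is otherwise uniform on $[L]\setminus j$. Define
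\[
D_{\{j,k\}}=\begin{cases}
0&\text{if }U_j\ne0\text{ and }U_k\ne0,\\
-1&\text{if }(U_j,U_k)=(k,0)\text{ or }(U_j,U_k)=(0,j),\\
1&\text{otherwise.}
\end{cases}
\]
The product of these functions is $1$ if no $U_j$ is nonzero, $-1$ if exactly one is, and $0$ otherwise. Its expectation is $(1-\nu)^L-L\nu(1-\nu)^{L-1}=0$. Moreover,
\[
1-\E D_{\{j,k\}}=\nu^2+\frac{4\nu(1-\nu)}{L-1}=\frac{5L-1}{(L-1)(L+1)^2}<\frac5{L^2}=\frac{20}{(d+4)^2}.
\]
Lemma~\ref{lem:twins} with a sufficiently small $\varepsilon$ gives the two models.
\end{proof}

\section{Discussion}

Surrogate outcome experiments can settle the direction of an effect that they do not identify. Theorem~\ref{thm:sign} replaces monotonicity of the individual effects by sparsity of the confounding and by a condition that is computed from the experiments. On trees, the extremal examples for this condition already occur among effects with values $0$ and $1$: when heterogeneity is measured by $\rho$, negative or unbounded individual effects do not shrink the region where the sign is guaranteed. Theorem~\ref{thm:general} shows that the limit of two children per unobserved variable is a substantive assumption here.

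The criterion is not a complete characterization of sign identification. Its optimality is proved for trees and for bounds in terms of the maximum degree, and only among conditions on the indices $\rho_i$. It uses $P(v)$ only to obtain the link distributions, and other features of the data can settle further cases. For example, two binary links with $a_i=0.8$ and $b_i=0.2$ that are confounded with each other fail the criterion, although the union bound $\tau\ge1-\sum_i(1-\tau_i)$ gives $\tau\ge0.2$. We do not claim that the bounds \eqref{eq:bounds} are sharp. For binary chains described by the $\tau_i$ alone, our upper and lower thresholds in semi-Markovian models differ asymptotically by a factor of two, and the exact constant remains open.

\section*{Appendix A}

The following argument adapts the 2-tree expansion that Liu, Wang, Yin, Zhang and Zhou \citep{liu2026} developed for approximate counting. The idea of expanding only the factors at distance two is theirs. We arrange it as an induction that allows negative factors.

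\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Let $p=1/(2\eu d^2)$, $\sigma=1/(2d^2)$ and $\theta=1/(1-\sigma)$. Then $\theta^{2d^2-1}\le\eu$, so $p\,\theta^{2d^2-1}\le\sigma$. Let $\delta_i=1-\Delta_i$. We have $|\Delta_i|\le1$, $\delta_i\ge0$ and $\E\delta_i\le p$. The link effects of two disjoint sets with no edge of $H$ between them are independent.

For $S\subseteq[n]$ and an independent set $J$ of $H$ disjoint from $S$, let
\[
F(S,J)=\E\Big[\prod_{j\in J}\delta_j\prod_{i\in S}\Delta_i\Big],\qquad F(S)=F(S,\emptyset).
\]
Let $S_1$ be the set of vertices of $S$ adjacent to $J$, and let $S_2$ be the set of vertices of $S\setminus S_1$ adjacent to $S_1$. We prove by induction on $|S|$ that $F(S)>0$ and
\begin{align}
F(S\setminus v)&\le\theta F(S)&&\text{for all }v\in S, \label{eq:A}\\
|F(S,J)|&\le p^{|J|}\theta^{2|S_2|}F(S\setminus S_1)&&\text{for all such }J. \label{eq:B}
\end{align}
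For $S=\emptyset$ the claims follow from independence.

Let $v\in S$. Then $F(S)=F(S\setminus v)-F(S\setminus v,\{v\})$. For the pair $(S\setminus v,\{v\})$ we have $|S_1|\le d$ and $|S_2|\le d(d-1)$. The induction hypothesis \eqref{eq:B}, followed by at most $d$ uses of \eqref{eq:A}, gives
\[
|F(S\setminus v,\{v\})|\le p\,\theta^{2d(d-1)+d}F(S\setminus v)\le\sigma F(S\setminus v).
\]
This proves $F(S)>0$ and \eqref{eq:A}.

Denote the right-hand side of \eqref{eq:B} by $\Phi$. If $S_2=\emptyset$, no edge joins $J\cup S_1$ to $S\setminus S_1$. Then $F(S,J)$ is the product of $F(S\setminus S_1)$ and an expectation of absolute value at most $\prod_{j\in J}\E\delta_j\le p^{|J|}$, as required. Otherwise choose $w\in S_2$. The set $J\cup\{w\}$ is independent, and
\[
F(S,J)=F(S\setminus w,J)-F(S\setminus w,J\cup\{w\}).
\]
For the first term, $S_1$ is unchanged and $S_2$ loses $w$. By \eqref{eq:B} and one use of \eqref{eq:A}, its absolute value is at most $\theta^{-1}\Phi$. For the second term, $S_1$ gains at most $d-1$ vertices, because $w$ already has a neighbor in $S_1$. The set $S_2$ loses $w$ and gains at most $(d-1)^2$ vertices. By \eqref{eq:B} and at most $d$ uses of \eqref{eq:A}, its absolute value is at most
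\[
p\,\theta^{2(d-1)^2-2+d}\,\Phi\le\sigma\Phi .
\]
Since $\theta^{-1}+\sigma=1$, this proves \eqref{eq:B}. Finally, $\tau=F([n])>0$.
\end{proof}

\section*{Appendix B}

This example shows that $\rho_i$ cannot be replaced by $1-\tau_i$ in Theorem~\ref{thm:sign}, even for binary chains. Let $H$ be the path on five vertices. For $p_i=0.3$, the values $q_{[1]},\ldots,q_{[5]}$ are $0.7$, $0.4$, $0.19$, $0.07$ and $0.013$. Every $q_S$ is a product of such values, so $p\in\R(H)$. Five links with $\tau_i=0.7$ and $\Delta_i\in\{0,1\}$ must therefore have $\tau>0$.

Now attach independent bits to the edges, where $U_{12}$ and $U_{45}$ have mean $0.15$, and $U_{23}$ and $U_{34}$ have mean $3/17$. Let $V_i=V_{i-1}$ when $\Delta_i=1$, and $V_i=1-V_{i-1}$ when $\Delta_i=-1$. Let $\Delta_1=-1$ exactly when $U_{12}=1$, and let $\Delta_2=-1$ exactly when $U_{12}=0$ and $U_{23}=1$. Define $\Delta_5$ and $\Delta_4$ symmetrically. Let $\Delta_3=-1$ when $U_{23}=U_{34}=1$, and also on a part of the event $U_{23}=U_{34}=0$ that is selected by independent noise and has probability $0.15-9/289$. In all other cases $\Delta_i=1$.

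Every link has $\tau_i=0.7$. The conditional mean of $\Delta_1\Delta_2$ is $0.7$ given $U_{23}=0$ and $-1$ given $U_{23}=1$, and its mean is $0.4$. The same holds for $\Delta_4\Delta_5$ and $U_{34}$. Hence
\[
\tau=0.4^2-2\Big(\frac9{289}+0.7^2\Big(0.15-\frac9{289}\Big)\Big)=0.013-\frac{9.18}{289}<0 .
\]

\end{document}
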